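# Optimal dimension-free rates for strongly convex semi-infinite programming with inexact separation oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Semi-Infinite Programming (SIP) problems with a strongly convex objective and linear constraints. The constraints are accessible only through a separation oracle with relative optimality gap $\delta$. Assuming that a Slater point and bounds on the problem constants are given, we determine the best dimension-free error after $k$ oracle calls, up to absolute constants, for every $k\ge1$ and every $\delta\ge 0$. For $\delta<1$, the $O(1/((1-\delta)^2k))$ bounds of Oustry and Cerulli are optimal in terms of the constants they involve, even among randomized algorithms. The restriction $\delta<1$ can nevertheless be removed. If the size of the optimal multiplier is replaced by its Slater bound, an algorithm with feasible iterates converges in $O((1+\delta)/k)$. For $\delta\ge1$, this linear dependence on $\delta$ is optimal.

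**Keywords:** Semi-Infinite Programming, Inexact Oracle, Lower complexity bounds

## 1 Introduction

A semi-infinite program minimizes a function of finitely many variables under a possibly infinite family of constraints. We study the problem

$$
\min_{x\in\mathcal X}\ F(x)\quad\text{s.t.}\quad x^\top z\le 0\quad\forall z\in\mathcal M, \tag{SIP}
$$

whose separation problem has value $\phi(x)=\max_{z\in\mathcal M}x^\top z$. We write $x^*$ for the solution, $F^*=F(x^*)$, and $t^+=\max\{t,0\}$.

**Assumption 1.** The sets $\mathcal X,\mathcal M\subset\mathbb R^m$ are non-empty and compact, $\mathcal X$ is convex, $\|z\|\le R$ on $\mathcal M$, and $F:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex.

**Assumption 2.** There are $x^S\in\mathcal X$ and $\sigma>0$ with $\phi(x^S)\le-\sigma$ and $F(x^S)-F^*\le\bar\tau\sigma$.

**Assumption 3.** There are $t\in[0,\tau]$ and $z^*\in t\,\mathsf{conv}(\mathcal M)$ with $\min_{x\in\mathcal X}\{F(x)+x^\top z^*\}=F^*$.

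These assumptions give $F^*\le F(x^S)-t\sigma$, hence $t\le\bar\tau$. We therefore take $0<\tau\le\bar\tau$ throughout.

A *$\delta$-oracle* maps each $x\in\mathcal X$ to a constraint $\xi(x)\in\mathcal M$ and a number $\hat v(x)$ such that

$$
\hat v(x)\ge\phi(x),\qquad \hat v(x)-x^\top\xi(x)\le\delta\,|\phi(x)|. \tag{1}
$$

Oustry and Cerulli [1, Sect. 2.3] analyze the Cutting-Planes (CP) algorithm of Blankenship and Falk [2] with this oracle, extending the exact case treated in [3]. For $\delta<1$, they prove that if iteration $k\ge2$ is executed, the iterates $x^0,\dots,x^k$ satisfy

$$
0\le F^*-F(x^k)\le\frac{2R^2\tau^2}{\mu(1-\delta)^2(k+2)},\qquad
\min_{i\le k}\phi(x^i)\le\frac{27R^2\tau}{4\mu(1-\delta)^2(k+2)}. \tag{2}
$$

We ask whether the factor $(1-\delta)^{-2}$ is necessary, and what remains possible when $\delta\ge1$. In that range, the constraint returned at an infeasible point need not be violated.

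For exact oracles, lower bounds of order $1/k$ are classical in nonsmooth strongly convex minimization [4]. They are also known for Frank–Wolfe and cutting-plane methods [5, 6, 7]. Multiplicative errors corresponding to $\delta<1$ appear in the analysis of weak greedy algorithms [8, 9]. In SIP, [10] shows that convergence depends on the precise sense in which the separation problem is approximated. Interior points are exploited by the supporting hyperplane and in-out methods [11, 12], and [13] obtains dimension-free bounds from the existence of an inscribed ball. These methods need a valid separation answer at every query. Lower bounds for erroneous value oracles are proved in [14, 15]. Those oracles return no cuts, whereas (1) forces an exact cut wherever $\phi=0$. We are not aware of an earlier lower bound that captures the dependence on $\delta$ in (1), or of a convergence rate for $\delta>1$.

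In this paper, an *algorithm* receives $\mathcal X$, $F$, the constants $\mu,R,\tau,\bar\tau,\delta$, and the pair $(x^S,\sigma)$. It learns about $\mathcal M$ only through at most $k$ adaptive oracle calls, and it outputs a point of $\mathcal X$. It may be randomized, and all other computation is free. We show that the best error achievable in all dimensions is, up to absolute constants,

$$
\boxed{\ \Psi_k=\frac{R^2}{\mu}\,\min\left\{\tau^2,\ \ \frac{\tau^2}{((1-\delta)^+)^2\,k},\ \ \frac{(1+\delta)\,\bar\tau^2}{k}\right\}\ } \tag{3}
$$

where $1/0=+\infty$. Our contributions are (i) a lower bound of order $\Psi_k$ for all algorithms, in Section 2, and (ii) an algorithm with feasible iterates that attains the third term for every $\delta\ge0$, in Section 3. We have not optimized the numerical constants.

## 2 Lower bound for algorithms with inexact oracle

We measure the error of $x\in\mathcal X$ by $\mathsf{err}(x)=F(x)-F^*+\tau\phi(x)^+$. The lower bound will hold for the smaller quantity in the next lemma.

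**Lemma 1.** *Under Assumptions 1–3, $\frac\mu2\|x-x^*\|^2\le\mathsf{err}(x)$ for all $x\in\mathcal X$.*

*Proof.* Since $(x^*)^\top z^*\le0$, the point $x^*$ minimizes $F(x)+x^\top z^*$ over $\mathcal X$. Strong convexity gives $F(x)+x^\top z^*\ge F^*+\frac\mu2\|x-x^*\|^2$. Finally, $x^\top z^*\le\tau\phi(x)^+$. ∎

Subsection 2.1 defines the instances, Subsection 2.2 their oracle, and Subsection 2.3 proves the bound.

### 2.1 The hard instances

Fix an integer $N\ge2$, set $\eta=2^{-N}/8$, and fix $K$ with

$$
1\le K\le\sqrt N,\qquad K(1-\delta)\le1. \tag{4}
$$

The variable is $x=(u_0,u,\sqrt N\,t)$, where $u_0,t$ are scalars and $u$ is a vector. The hidden data are orthonormal vectors $e_1,\dots,e_N$ and weights $c_1,\dots,c_N\in[1,2]$. For $1\le i\le N$, put

$$
u_i=e_i^\top u,\qquad p_i=\tfrac12u_{i-1}-u_i-2\eta u_0 .
$$

The data given to the algorithm are

$$
\mathcal X=\{x: u_0=1,\ \|u\|^2+Nt^2\le9N\},\qquad
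F(x)=\tfrac12(u_0-1)^2+\tfrac12\|u\|^2+\tfrac N2(t+5)^2,
$$

together with $x^S=(1,0,2\sqrt N)$ and $\sigma=1$. For $1\le j\le N$, let

$$
\Lambda_j=\Big\{\lambda\in\mathbb R^N_+:\ \sum_i\lambda_i\ge1,\ \ \sum_i\lambda_i^2/c_i\le1,\ \ \lambda_i=0\text{ for }i>j\Big\}.
$$

The compact set $\mathcal M$ consists of the coefficient vectors of the linear constraints

$$
\sum_i\lambda_ip_i-t\le0\quad(\lambda\in\Lambda_N),\qquad\qquad
\chi(x):=-K\Big(t+\frac1{2N}\sum_{i=1}^Nu_i\Big)\le0 .
$$

The first family forms a chain that must be discovered one link at a time. The constraint $\chi$ carries the optimal multiplier, and the oracle will avoid returning it.

Let $f_j=\max_{\lambda\in\Lambda_j}\sum_i\lambda_ip_i$ and $\psi=f_N-t$, so that $\phi=\max\{\psi,\chi\}$. With $A_j=\sum_{i\le j}c_i(p_i^+)^2$, we have

$$
f_j=\sqrt{A_j}\ \text{ if }A_j>0,\qquad f_j=\max_{i\le j}p_i\ \text{ if }A_j=0. \tag{5}
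$$

In the first case, the Cauchy–Schwarz inequality gives the upper bound. It is attained at $\lambda_i=c_ip_i^+/\sqrt{A_j}$ for $i\le j$, which is admissible because $\sum\lambda_i\ge(\sum\lambda_i^2/c_i)^{1/2}=1$. In the second case, $p_1,\dots,p_j\le0$ and a coordinate vector is optimal; we take the first optimal one.

Let $\xi_j(x)\in\mathcal M$ be the constraint given by this maximizer. Then $x^\top\xi_j(x)=f_j-t$, and $\xi_j(x)$ depends only on $x$ and $(e_i,c_i)_{i\le j}$.

**Lemma 2.** *Each instance satisfies Assumptions 1–3 with $\mu=1$, $R=3$, $\tau=4N/K$ and $\bar\tau=15N$. Its solution is $x^*=(1,\,2\sum_ie_i,\,-\sqrt N)$.*

*Proof.* See Appendix A.1. ∎

### 2.2 An oracle that discloses the constraints slowly

The *rank* of $x\in\mathcal X$ is the smallest $j\in\{1,\dots,N\}$ such that $|u_i|\le\eta$ for all $i>j$. For a point of rank $j<N$, define

$$
r=p_{j+1}^+,\qquad h(c)=\sqrt{A_j+cr^2}.
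$$

Set $J(x)=[1,2]$ if $\delta\le1$, and otherwise

$$
J(x)=\{c\in[1,2]:\ (\delta-1)\,|h(c)-t|<h(2)-f_j\}.
$$

**Lemma 3.** *Let $x\in\mathcal X$ have rank $j<N$. Then:*

- *(a) $f_N=f_{j+1}=h(c_{j+1})>0$;*
- *(b) $|\psi|\le|\phi|$ and $\phi-\psi\le\min\{\delta,1\}\,|\phi|$;*
- *(c) if $\delta>1$, the measure of $J(x)$ is at most $32/(\delta-1)$.*

*Proof.* (a) The inequality $p_i\le0$ reads $u_i+4\eta\ge\frac12(u_{i-1}+4\eta)$. Since $u_0=1$,

$$
p_1,\dots,p_i\le0\quad\Longrightarrow\quad u_i\ge2^{-i}-4\eta. \tag{6}
$$

For $i=j+1$, the conclusion would give $u_{j+1}\ge4\eta$, contradicting the definition of the rank. Hence $A_{j+1}>0$. For $i\ge j+2$, we have $p_i\le\frac32\eta-2\eta<0$. The claim follows from (5).

(b) The coordinate vectors belong to $\Lambda_N$, so

$$
f_N\ge\frac1N\sum_{i=1}^Np_i=-\frac1{2N}\sum_{i=1}^Nu_i+\frac{1-u_N}{2N}-2\eta\ge-\frac1{2N}\sum_{i=1}^Nu_i,
$$

where we used $u_N\le\eta\le1/(8N)$. Thus $\chi\le K\psi$. If $\psi\le0$, then $\phi=\psi$. If $\psi>0$, then $\psi\le\phi\le K\psi$, so $\phi-\psi\le(1-1/K)\phi$. By (4), $1-1/K\le\min\{\delta,1\}$.

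(c) If $r=0$, then $A_j>0$ by (a), so $h(2)=f_j$ and $J(x)$ is empty. Suppose that $r>0$. We claim that

$$
h(2)-f_j\le8r^2/h(2). \tag{7}
$$

If $A_j>0$, then $h(2)-f_j=2r^2/(h(2)+h(0))$, and (7) holds.

If $A_j=0$, then (6) gives $u_{j-1}\ge4\eta$ and $u_j\ge12\eta$. Hence $f_j\ge p_j\ge-u_j$ and $r\ge u_j/2-3\eta\ge u_j/4$. Since $h(2)=\sqrt2\,r$, we obtain $h(2)-f_j\le(\sqrt2+4)r\le8r^2/h(2)$.

By (7), $h$ maps $J(x)$ into an interval of length $16r^2/((\delta-1)h(2))$. We conclude using $h'\ge r^2/(2h(2))$ on $[1,2]$. ∎

We now define the oracle. At a point of rank $N$, it answers exactly. At a point of rank $j<N$, it gives one of two answers:

- if $c_{j+1}\in J(x)$, the *disclosing answer* $\xi=\xi_{j+1}(x)$, $\hat v=\phi(x)$;
- if $c_{j+1}\notin J(x)$, the *lazy answer* $\xi=\xi_j(x)$, $\hat v=\max\{h(2)-t,\chi(x)\}$.

Both answers satisfy (1). The disclosing answer has gap $\phi-\psi\le\delta|\phi|$. The lazy answer occurs only when $\delta>1$. It satisfies $\phi\le\hat v\le\phi+h(2)-f_N$, and therefore

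$$
\hat v-x^\top\xi\le(\phi-\psi)+(h(2)-f_j)\le|\phi|+(\delta-1)|\psi|\le\delta|\phi| .
$$

**Remark 1.** Given $x$ and the numbers $u_1,\dots,u_N$, the set $J(x)$ and the lazy answer depend only on $(e_i,c_i)_{i\le j}$. The disclosing answer depends only on $(e_i,c_i)_{i\le j+1}$.

### 2.3 The lower bound

We use the following standard fact.

**Lemma 4.** *Let $e$ be uniform on the unit sphere of $\mathbb R^n$, with $n>k$. Let $w^1,\dots,w^{k+1}$ have norm at most $W$, where each $w^i$ is a function of $e^\top w^1,\dots,e^\top w^{i-1}$. Then, for $\beta>0$,*

$$
\mathbb P\big(\max_i|e^\top w^i|>\beta\big)\le\frac{(k+1)W^2}{(n-k)\beta^2}.
$$

*Proof.* See Appendix A.2. ∎

**Theorem 5.** *Let $R,\mu>0$, $0<\tau\le\bar\tau$, $\delta\ge0$ and $k\ge1$. For every randomized algorithm making at most $k$ calls, there are an instance satisfying Assumptions 1–3 and a $\delta$-oracle for which the output $x$ satisfies*

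$$
\mathbb E\,\tfrac\mu2\|x-x^*\|^2\ge10^{-7}\,\Psi_k .
$$

*The dimension is $2^{O(k)}$. For a deterministic algorithm, it can be taken at most $273k$.*

*Proof.* Set

$$
\kappa=\max\Big\{1,\frac{k}{1+\delta}\Big\},\qquad N=\lceil268\kappa\rceil,\qquad
K=\min\Big\{\sqrt N,\ \frac{\bar\tau}\tau,\ \frac1{(1-\delta)^+}\Big\}.
$$

Then (4) holds. We first show that $\mathbb E\|x-x^*\|^2\ge N/4$ for one of the instances above, and then rescale it.

Let $u$ consist of $N$ blocks of size $n=k+\lceil36N^2(k+1)/\eta^2\rceil$. Draw $e_i$ uniformly from the unit sphere of block $i$ and $c_i$ uniformly from $[1,2]$, all independently. By averaging, we may fix the random seed of the algorithm.

We follow the run with a counter $\nu$, initially $1$, and call the pairs $(e_i,c_i)_{i\le\nu}$ *disclosed*. If a query or the output has rank greater than $\nu$, we *abort*. If a query of rank $\nu<N$ receives the disclosing answer, we increase $\nu$ by one. *Stage $i$* consists of the calls made while $\nu=i$. Let $B$ be the final value of $\nu$.

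**Aborting is unlikely.** Fix $i$, and condition on all the hidden data except $e_i$. By Remark 1, until $e_i$ is disclosed or we abort, the run depends on $e_i$ only through the numbers $e_i^\top u$ at the queries. An abort requires $|e_i^\top u|>\eta$ for some undisclosed $e_i$. Lemma 4 with $W=3\sqrt N$ and a union bound give

$$
\mathbb P(\text{abort})\le N\,\frac{9N(k+1)}{(n-k)\eta^2}\le\frac14 .
$$

**Stages are long.** Let $q=\lfloor(\delta-1)^+/64\rfloor$, so that $q+1\ge(1+\delta)/66$. Call a stage *short* if the counter increases at one of its first $q$ calls. If $q=0$, no stage is short.

Suppose that $q\ge1$, and condition on all the vectors $e_1,\dots,e_N$ and on $c_1,\dots,c_i$. By Remark 1, this determines whether stage $i$ is reached. It also determines the successive queries of that stage, for as long as the stage lasts. For the stage to be short, the independent weight $c_{i+1}$ must therefore belong to a fixed union of at most $q$ sets $J(x)$. By Lemma 3(c), this has probability at most $1/2$.

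The expected number of short stages is thus at most $\mathbb E B/2$. Every other stage, except possibly the last, contains at least $q+1$ calls. Hence $\mathbb EB/2\le1+k/(q+1)$, and

$$
\mathbb EB\le2+\frac{132k}{1+\delta}\le134\kappa\le\frac N2 .
$$

**Distance to the solution.** If we do not abort, the output satisfies $|u_i|\le\eta\le1$ for $i>B$, whereas $u_i=2$ at $x^*$. Thus $\|x-x^*\|^2\ge N-B$, and

$$
\mathbb E\|x-x^*\|^2\ge\tfrac34N-\mathbb EB\ge N/4 .
$$

**Deterministic algorithms.** Take instead $u\in\mathbb R^{k+N+1}$, and choose the hidden data during the run. When $e_i$ is disclosed, choose it orthogonal to the earlier $e_j$ and to the $u$-parts of all queries so far, including the current one. Choose the remaining vectors at the end, orthogonal to the $u$-part of the output as well.

During the first $q$ calls of stage $i$, give the lazy answer to queries of rank $i$. Then choose $c_{i+1}$ outside the corresponding sets $J(x)$, whose total measure is at most $1/2$. The answers agree with the oracle of the resulting instance. There is no abort and no short stage, so the same distance bound holds, with $m=k+N+3\le273k$.

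**Rescaling.** Replace $\mathcal X$, $F$ and $\mathcal M$ by $\gamma\mathcal X$, $\mu\gamma^2F(\cdot/\gamma)$ and $(R/3)\mathcal M$, and rescale the Slater data and the oracle accordingly. This preserves (1), and it multiplies the two multiplier bounds of Lemma 2 by $3\mu\gamma/R$. For $\gamma=RK\tau/(45\mu N)$, they become $4\tau/15\le\tau$ and $K\tau\le\bar\tau$. We obtain

$$
\mathbb E\,\tfrac\mu2\|x-x^*\|^2\ge\frac{\mu\gamma^2N}{8}
=\frac{R^2}{16200\,\mu}\min\Big\{\tau^2,\ \frac{\bar\tau^2}N,\ \frac{\tau^2}{((1-\delta)^+)^2N}\Big\}.
$$

Since $N\le269\kappa$, the right-hand side is at least $\Psi_k/(16200\cdot269)$, both when $\kappa=1$ and when $\kappa=k/(1+\delta)$. ∎

Resisting oracles go back to [4]. Randomly oriented chains that tolerate small coordinates are used in [16], and [17] slows the discovery of a chain by means of stochastic noise. Here the oracle is deterministic, and the slowdown comes from (7). The error made by omitting link $j+1$ is at most a constant times the uncertainty that $c_{j+1}$ creates in $f_N$. To obtain that link, an algorithm must guess its weight to within $O(1/\delta)$.

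**Remark 2.** Let $\delta<1$, $k\ge(1-\delta)^{-2}$ and $\bar\tau\ge\tau/(1-\delta)$. Then $\Psi_k=R^2\tau^2/(\mu(1-\delta)^2k)$. If $x$ minimizes $F$ over a convex relaxation of the feasible set, strong convexity gives $F^*-F(x)\ge\frac\mu2\|x-x^*\|^2$. If $F(x)\le F^*$, Lemma 1 gives $\tau\phi(x)^+\ge\frac\mu2\|x-x^*\|^2$. Hence both estimates in (2) are optimal in $R,\mu,\tau,\delta$ and $k$, up to absolute constants.

## 3 In-Out algorithm with inexact oracle

Whatever the value of $\delta$, the oracle is accurate where $|\phi|$ is small. We therefore search for the boundary of the feasible set on a segment that starts at a strictly feasible point. Subsection 3.1 gives a line search whose cost is bounded in proportion to the depth of the cut it finds. Subsection 3.2 uses it in a level method, and Subsection 3.3 concludes the proof of (3).

### 3.1 A line search for an arbitrary gap

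Let $g:[0,1]\to\mathbb R$ be convex and $L$-Lipschitz, with $g(0)\le-1$. A call at $\alpha$ returns an affine minorant $\ell$ of $g$ and a number $v\ge g(\alpha)$ with $v-\ell(\alpha)\le\delta|g(\alpha)|$. Define

$$
\alpha^*=\max\{\alpha\in[0,\tfrac12]: g(\alpha)\le0\}.
$$

We maintain a bracket $[a,b]$, initially $[0,\frac12]$, and write $w=b-a$. After a call at $\alpha\in[0,\frac12]$, we replace $a$ by $\max\{a,\alpha/(1+v^+)\}$. If $\ell$ has a zero in $[0,b)$, we replace $b$ by this zero and store $\ell$.

**Lemma 6.** *The bracket always contains $\alpha^*$. After a call at $\alpha$, we have $w\le2(1+\delta)|g(\alpha)|$.*

*Proof.* Convexity and $g(0)\le-1$ give $g(\alpha/(1+v^+))\le0$, so $a\le\alpha^*$. Since $\ell(0)\le-1$, a stored minorant is increasing. Hence $g>0$ to the right of its zero, and $\alpha^*\le b$.

Let $\beta=(1+\delta)|g(\alpha)|$. The second claim is immediate if $\beta\ge1/4$. Otherwise, we use $v\le\beta$, $\ell(\alpha)\ge-\beta$ and $\ell(0)\le-1$. These give $a\ge\alpha/(1+\beta)$ and $\ell(\alpha/(1-\beta))\ge0$. Thus $b\le\alpha/(1-\beta)$ and $w\le2\alpha\beta/(1-\beta^2)\le2\beta$. ∎

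For $M=2^p$ and $0\le j<M$, let $\mathrm{rev}(j)$ be the integer obtained by reversing the $p$ binary digits of $j$. This is the ordering of van der Corput [19].

> **Procedure Sweep$(M)$**
>
> 1. Let $[a_0,a_0+w_0]$ be the current bracket. Define the cells $C_j=a_0+\frac{w_0}M[\mathrm{rev}(j),\mathrm{rev}(j)+1]$.
> 2. For $j=0,\dots,M-1$, set $\alpha\gets\min C_j$. While $\alpha\in C_j$ and $C_j\cap[a,b]\ne\emptyset$:
>    - call the oracle at $\alpha$ and update the bracket;
>    - if $w\le w_0/M$, return *success*;
>    - set $\alpha\gets\alpha+w/M$.
> 3. Return *failure*.

**Lemma 7.** *For $M\ge2$, Sweep$(M)$ makes at most $24M$ calls. If it fails, there are $\alpha'$ and $w'>0$ such that $w'$ is at least the final length of the bracket and*

$$
0\le\alpha^*-\alpha'<\frac{w'}M,\qquad g(\alpha')\le-\frac{w'}{2(1+\delta)}. \tag{8}
$$

*Proof.* See Appendix A.3. ∎

> **Algorithm 1: Line search**
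>
> 1. If $L\le1$, return *feasible*.
> 2. For $M=2,4,8,\dots$, run Sweep$(M)$ on the current bracket:
>    - if it succeeds and $b<1/2$, return the last stored minorant;
>    - if it succeeds and $b=1/2$, return *feasible*;
>    - if it fails and $M\ge2(1+\delta)L$, return *feasible*.

**Proposition 8.** *Algorithm 1 makes no call if $L\le1$, and at most $192(1+\delta)L$ calls otherwise. If it returns* feasible, *then $g(1/4)\le0$. If it returns a minorant $\ell$, then $\ell(1)\ge1$ and it has made at most $576(1+\delta)\,\ell(1)$ calls.*

*Proof.* If $L\le1$, then $g(1/4)\le-3/4$. Suppose that $L>1$, and let $M$ be the last value used. Then $M\le4(1+\delta)L$, and Lemma 7 bounds the total number of calls by $48M$.

If the last sweep succeeds with $b=1/2$, then $a\ge1/4$, so $g(1/4)\le0$. Suppose that it fails and that $g(1/2)>0$. Then $g(\alpha^*)=0$, and (8) gives $w'/(2(1+\delta))<Lw'/M$. This contradicts the stopping rule. Hence $g(1/2)\le0$, and again $g(1/4)\le0$.

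Suppose now that $\ell$ is returned, and let $S$ be its slope. Since $\ell(0)\le-1$ and $\ell(b)=0$ with $b<1/2$, we have $S\ge2$ and $\ell(1)\ge S/2\ge1$.

If $M\ge4$, then Sweep$(M/2)$ has failed. Let $\alpha',w'$ be given by (8) for that sweep. The final bracket has length at most $w'/M$, so $b-\alpha'<3w'/M$. Consequently,

$$
S=\frac{-\ell(\alpha')}{b-\alpha'}\ge\frac{-g(\alpha')}{3w'/M}\ge\frac M{6(1+\delta)} .
$$

Thus $M\le12(1+\delta)\ell(1)$, which is also true when $M=2$. Multiplying by $48$ gives the claim. ∎

### 3.2 The In-Out algorithm and its convergence rate

Algorithm 2 combines the segment search of [11, 12] with projections onto level sets, as in [18]. It maintains a feasible point $\hat x$ and a bound $\Delta$ on its optimality gap.

> **Algorithm 2: In-Out algorithm with inexact oracle**
>
> **Input:** a tolerance $\epsilon>0$. Set $\hat x\gets x^S$ and $\Delta\gets\Delta_0:=\bar\tau\sigma$.
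>
> While $\Delta>\epsilon$, perform the following *phase*.
>
> 1. Set $\omega=\Delta/(16\Delta_0)$, $\rho=\sqrt{2\Delta/\mu}$, $L=2R\rho/(\omega\sigma)$ and $x^{\rm in}=(1-\omega)\hat x+\omega x^S$.
> 2. Set $Z\gets\{x\in\mathcal X: F(x)\le F(\hat x)-\Delta/2,\ \|x-\hat x\|\le\rho\}$.
> 3. While $Z\ne\emptyset$:
>    - let $x^{\rm out}$ be the projection of $\hat x$ onto $Z$;
>    - run Algorithm 1 on $g(\alpha)=\phi\big((1-\alpha)x^{\rm in}+\alpha x^{\rm out}\big)/(\omega\sigma)$;
>    - if it returns *feasible*, set $\hat x\gets\frac34x^{\rm in}+\frac14x^{\rm out}$ and go to Step 4;
>    - otherwise, its minorant comes from some $\xi\in\mathcal M$; set $Z\gets Z\cap\{x:x^\top\xi\le0\}$.
> 4. Set $\Delta\gets\frac{15}{16}\Delta$.
>
> Return $\hat x$.

**Theorem 9.** *Under Assumptions 1–3, for every $\delta\ge0$, all iterates $\hat x$ of Algorithm 2 are feasible in (SIP). The algorithm returns a point with $F(\hat x)-F^*\le\epsilon$ after at most*

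$$
C\,(1+\delta)\,\frac{R^2\bar\tau^2}{\mu\,\epsilon}
$$

*oracle calls, where $C=1.2\cdot10^7$.*

*Proof.* We show by induction that $\hat x$ is feasible and $F(\hat x)-F^*\le\Delta$ at the start of every phase. Initially, this is Assumption 2.

**The line search applies.** By convexity, $\phi(x^{\rm in})\le-\omega\sigma$, so $g(0)\le-1$. Lemma 1 gives $\|\hat x-x^*\|\le\rho$ and $\|x^S-\hat x\|\le2\sqrt{2\Delta_0/\mu}$. Hence $\|x^{\rm in}-\hat x\|\le\rho/8$ and $\|x^{\rm out}-x^{\rm in}\|\le2\rho$. Since $\phi$ is $R$-Lipschitz, $g$ is $L$-Lipschitz.

**Each phase reduces the gap.** The point $x^*$ satisfies all the cuts and lies within distance $\rho$ of $\hat x$. If $Z$ is or becomes empty, it follows that $F^*>F(\hat x)-\Delta/2$.

If the line search returns *feasible*, the new point is feasible by Proposition 8. Moreover, $F(x^S)-F(\hat x)\le\Delta_0$ gives $F(x^{\rm in})\le F(\hat x)+\Delta/16$. The objective therefore decreases by at least $\frac18\Delta-\frac3{64}\Delta\ge\frac1{16}\Delta$. In both cases, the induction hypothesis holds after Step 4.

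**Cost of a phase.** Consider a line search that is not the last of its phase. It returns a cut with $\xi^\top x^{\rm out}=\omega\sigma d$, where $d=\ell(1)\ge1$. The next projection $x'$ satisfies $\xi^\top x'\le0$, so $\|x'-x^{\rm out}\|\ge\omega\sigma d/R$. Since $x'$ belongs to the previous set $Z$, the projection inequality gives

$$
\|x'-\hat x\|^2\ge\|x^{\rm out}-\hat x\|^2+(\omega\sigma d/R)^2 .
$$

All projections lie within distance $\rho$ of $\hat x$. Summing over these line searches yields $\sum d\le\sum d^2\le L^2/4$. In particular, the phase is finite.

By Proposition 8, these searches cost at most $144(1+\delta)L^2$ calls in total, and the last one costs at most $192(1+\delta)L^2$. Finally, $L^2=2048R^2\bar\tau^2/(\mu\Delta)$, and the sum of $1/\Delta$ over all phases is at most $16/\epsilon$. The result follows from $336\cdot2048\cdot16\le C$. ∎

The Inner-Outer Approximation algorithm of [1] also has feasible iterates. Its convergence is proved there for $\delta<1$ and a quadratically constrained quadratic separation problem, without a rate and without strong convexity. That proof assumes a Slater point for an explicit semidefinite restriction. Under this assumption, a pair $(x^S,\sigma)$ can be found by convex optimization, and $\bar\tau$ can be any positive upper bound on $(F(x^S)-\min_{\mathcal X}F)/\sigma$. The Slater data needed by Algorithm 2 are therefore available in that setting.

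### 3.3 The optimal rate

**Theorem 10.** *Let $R,\mu>0$, $0<\tau\le\bar\tau$, $\delta\ge0$ and $k\ge1$. Consider the worst value of $\mathbb E\,\mathsf{err}(x)$ over all dimensions, all instances satisfying Assumptions 1–3, and all $\delta$-oracles. Its infimum over algorithms that are given $(x^S,\sigma)$ and make at most $k$ calls lies between $10^{-7}\Psi_k$ and $C\Psi_k$. The upper bound is achieved by a deterministic algorithm.*

*Proof.* The lower bound follows from Lemma 1 and Theorem 5. For the upper bound, we give one algorithm for each term of (3).

For the first term, return the minimizer $x^0$ of $F$ over $\mathcal X$. With $d=\|x^0-x^*\|$, we have $\mathsf{err}(x^0)\le-\frac\mu2d^2+\tau Rd\le R^2\tau^2/(2\mu)$. This also covers the second term when $k\le2$.

For the second term, let $\delta<1$ and $k\ge3$, and run $k$ iterations of CP with tolerance zero. If it stops, its last iterate is optimal. Otherwise, return the iterate with the smallest $\hat v$. Since $\phi^+\le\hat v^+\le2\phi^+$ and all iterates satisfy $F\le F^*$, the bound (2) gives $\mathsf{err}\le27R^2\tau^2/(2\mu(1-\delta)^2k)$.

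For the third term, apply Theorem 9 with $\epsilon=C(1+\delta)R^2\bar\tau^2/(\mu k)$. ∎

When $\delta>1$, the Slater point has to be known: its existence alone yields no dimension-free rate.

**Proposition 11.** *Let $\delta>1$ and $k\ge1$, and consider a randomized algorithm that makes at most $k$ calls and is not given $x^S$. There are an instance satisfying Assumptions 1–3 and a $\delta$-oracle for which $\mathbb E\,\mathsf{err}(x)\ge R^2\tau^2/(72\mu)$.*

*Proof.* See Appendix A.4. ∎

## 4 Conclusion

For strongly convex SIP problems with linear constraints and a given Slater point, (3) is the optimal dimension-free rate with a $\delta$-oracle. In terms of $\tau$ alone, the CP bounds of [1] cannot be improved beyond constants, and no rate exists for $\delta\ge1$. In terms of $\bar\tau$, the rate $1/k$ holds for every finite gap, at a price that is linear in $\delta$ for $\delta\ge1$.

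The lower bound does not cover methods that read the algebraic description of the separation problem. For randomized algorithms, it also uses a dimension exponential in $k$. We do not know whether a polynomial dimension suffices.

## Appendix A

### A.1 Proof of Lemma 2

The Hessian of $F$ in the variable $x$ is the identity. For $\lambda\in\Lambda_N$, we have $\|\lambda\|\le\sqrt2$. The corresponding constraint vector has three parts:

- the $u_0$-component $\lambda_1/2-2\eta\sum_i\lambda_i$, which lies in $[-1,1]$;
- the $u$-component, of norm at most $\frac32\|\lambda\|$;
- the last component $-1/\sqrt N$.

Its squared norm is thus at most $1+\frac92+1\le9$. The vector of $\chi$ has squared norm $5K^2/(4N)\le9$.

At the stated point $x^*\in\mathcal X$, we have $t=-1$, $\chi=0$, and $p_i\le-1-2\eta$ for all $i$. By (5), $\psi<0$, so $x^*$ is feasible. It is also the unconstrained minimizer of

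$$
F+\frac{4N}K\chi=\tfrac12(u_0-1)^2+\tfrac12\|u\|^2-2\sum_{i=1}^Nu_i+\tfrac N2(t+5)^2-4Nt .
$$

Hence $x^*$ is optimal, $F^*=10N$, and Assumption 3 holds with $\tau=4N/K$.

At $x^S$, only $p_1$ is positive, so $f_N\le\sqrt2/2$ and $\psi\le-1$. Moreover, $\chi(x^S)=-2K\le-1$ and $F(x^S)-F^*=\frac{29}2N\le15N$. ∎

### A.2 Proof of Lemma 4

Apply the Gram–Schmidt process to $w^1,\dots,w^{k+1}$. Given the previous inner products, the component of $e$ orthogonal to the previous vectors is uniform on a sphere of radius at most $1$, in a space of dimension at least $n-k$. Its squared inner product with the next orthonormal vector therefore has expectation at most $1/(n-k)$.

Let $\Pi$ be the projection onto the span of all the $w^i$. Then $\mathbb E\|\Pi e\|^2\le(k+1)/(n-k)$ and $|e^\top w^i|\le W\|\Pi e\|$. Markov's inequality concludes the proof. ∎

### A.3 Proof of Lemma 7

Every step has length greater than $w_0/M^2$, so the sweep is finite. Consider a cell $C_j$ in which a call is made. Let $I_j$ be the bracket just before the last call in this cell. Then $C_j$ meets $I_j$, and $|I_j|>w_0/M$. Define the *depth* of the cell as the integer $d\in\{0,\dots,p-1\}$ with

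$$
2^{-d-1}<|I_j|/w_0\le2^{-d}.
$$

Consecutive calls in $C_j$ are at least $|I_j|/M$ apart. The cell therefore receives at most $1+w_0/|I_j|\le2^{d+2}$ calls.

Let $j_d^-$ and $j_d^+$ be the first and last indices of depth $d$, when there are any. The brackets are nested, so every cell of depth $d$ meets $I_{j_d^-}$. Divide the initial bracket into $2^d$ equal closed parts. The interval $I_{j_d^-}$ meets at most three of them.

By the definition of $\mathrm{rev}$, the cells contained in one part have indices that are congruent modulo $2^d$. There are thus at most $3\big(1+2^{-d}(j_d^+-j_d^-)\big)$ cells of depth $d$, and they receive at most $12(2^d+j_d^+-j_d^-)$ calls. The depth is non-decreasing in $j$, so the ranges $[j_d^-,j_d^+]$ are disjoint. Summing over $d$ gives at most $24M$ calls.

Suppose that the sweep fails. A cell containing $\alpha^*$ always meets the bracket, so it is scanned to its end. Let $\alpha'$ be the last point queried in this cell with $\alpha'\le\alpha^*$, and let $w'$ be the length of the bracket after that call. Then $\alpha^*<\alpha'+w'/M$. Since $g\le0$ on $[0,\alpha^*]$, Lemma 6 gives $g(\alpha')\le-w'/(2(1+\delta))$. ∎

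### A.4 Proof of Proposition 11

Let $x=(u_0,u)$, $\mathcal X=\{x:u_0=1,\ \|u\|\le2\}$ and $F(x)=\frac12(u_0-1)^2+\frac12\|u\|^2$. Set $\sigma=\min\{1,(\delta-1)/2\}$, draw a uniform unit vector $e\in\mathbb R^n$, and impose the two constraints

$$
u_0-e^\top u\le0,\qquad-\sigma u_0\le0 .
$$

The solution is $(1,e)$, with multiplier $1$ on the first constraint. With $x^S=(1,(1+\sigma)e)$, Assumptions 1–3 hold for $\mu=1$, $R=\sqrt2$ and $\tau=\bar\tau=3/2$.

When $e^\top u\le1/2$, the oracle returns the second constraint and $\hat v=\phi=1-e^\top u$. This is valid because $\phi\ge1/2$ implies $\phi+\sigma\le\delta\phi$. Elsewhere, the oracle answers exactly.

By Lemma 4, for large $n$, all queries and the output satisfy $e^\top u\le1/2$ with probability at least $1/2$. Hence $\mathbb E\frac12\|x-x^*\|^2\ge1/16=R^2\tau^2/(72\mu)$ for some $e$. Rescaling as in Theorem 5 and applying Lemma 1 gives the result. ∎
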